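# Cutting Planes through Minkowski Centers: Convergence and Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minkowski centers, the points of maximal symmetry of a convex set, have been proposed as query points for cutting-plane methods, with encouraging numerical results. We study the worst case of this method when all cuts are kept. If the target set contains a copy of the initial polytope scaled by $r\le 1/2$, we show that the worst-case number of cuts in dimension $n$ is $n^{(1/2+o(1))n}\log(1/r)$. The upper bound holds for all Helly centers, and the lower bound holds however ties between Minkowski centers are broken. We also show that approximating the center does not restore polynomiality. Starting from a box, and with $r$ independent of $n$, every rule that maximizes symmetry up to a constant factor can be forced to make $2^{\Omega(n)}$ cuts.

*Key words:* Minkowski center; Cutting-plane methods; Oracle complexity; Volume product

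---

## 1. Introduction

A cutting-plane method searches for a point of a convex set by maintaining a polytope that contains the set. At each iteration, it queries a center of the polytope and discards a halfspace. Its efficiency depends on the center. The centroid gives the optimal order of iterations but is hard to compute, which has motivated a long search for tractable substitutes.

The Minkowski center is an appealing candidate. It is affine-invariant, it ignores redundant constraints, and it can be computed by linear optimization. den Hertog et al. (2024) proposed it as a query point and compared it with other centers on random instances. It outperformed the analytic center. It also started faster than the Chebyshev center, but then slowed down and was overtaken. They give no convergence analysis.

This paper asks how many iterations the method can require. There is a reason for optimism: by definition, the Minkowski center is at least as symmetric as the centroid and the centers of the extremal ellipsoids, and it depends only on the geometry of the polytope. Yet we find that the worst case is superexponential, and we determine its exponent.

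### 1.1. Contributions and structure

Our main contribution is Theorem 1, stated in Section 2. Suppose that the target contains a translate of $r\mathcal P_0$, where $\mathcal P_0\subset\mathbb R^n$ is the initial polytope and $r\le1/2$. For large $n$, the worst-case number of cuts lies between
$$\left(\frac{c\sqrt n}{\log n}\right)^{n}\log\frac1r\qquad\text{and}\qquad \left(c'\sqrt n\right)^{n}\log\frac1r ,$$
for absolute constants $c,c'>0$. The paper is organized as follows.

- In Section 3, we prove the upper bound. Tracking the volume of the polytope gives a bound of order $n^{n+1}\log(1/r)$. We halve the exponent by also tracking the volume of its polar.
- In Section 4, we prove the lower bound. In our basic instance, $\mathcal P_0$ has at most $6n$ facets and the target contains $\mathcal P_0/2$. Every queried center violates exactly one constraint, so neither the tie-breaking rule nor the rule for selecting a violated constraint matters. For $r\le n^{-O(n)}$ and a suitable oracle, the bound extends to every initial polytope.
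- In Section 5, we consider approximate centers. Starting from a box, and for a suitable oracle, every rule that maximizes symmetry within a factor $A$ makes $\exp(\Omega(n/A^6))$ cuts on an instance with $r=\Omega(A^{-3})$. All polytopes met along the way have symmetry at least $1/4$.

Throughout, cuts are never dropped. The lower bounds are asymptotic in $n$, and we make no attempt to optimize their constants.

### 1.2. Notations

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, $E$ for the matrix of ones, and $\mathcal B^n$ for the Euclidean unit ball. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_\infty$ is the largest absolute entry of $X$. A *body* is a compact convex set with nonempty interior, and all polytopes are bodies. The polar of $\mathcal K$ is $\mathcal K^\circ$. Logarithms are natural, and $c,c',c_0,c_1,\dots$ are positive absolute constants. We will use the bound $\operatorname{vol}(\mathcal B^n)\le(2\pi\mathrm e/n)^{n/2}$.

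### 1.3. Literature review

The centroid method (Levin 1965, Newman 1965) makes $O(n\log(1/r))$ cuts, by the inequality of Grünbaum (1960). The volumetric method of Vaidya (1996) nearly matches this count in polynomial time; see Jiang et al. (2020) for a faster method. For analytic centers, Goffin et al. (1996) consider cuts through the query point, started from the unit cube. They prove a bound of $O(n^2/\gamma^2)$ iterations, up to logarithmic factors, when the target contains a ball of radius $\gamma$. On the negative side, an example due to Nemirovski shows that Kelley's method can be exponentially slow (see Nesterov 2004, Section 3.3.2).

The closest earlier result for Minkowski centers is due to Belloni and Freund (2008). They show that a cut through a point of symmetry $\lambda$ removes at least a fraction $\lambda^n/(1+\lambda^n)$ of the volume. With $\lambda=1/n$, this implies a bound of $O(n^{n+1}\log(1/r))$ cuts. More recently, Xiong and Freund (2026) obtained nearly tight ellipsoidal roundings in terms of symmetry. We are not aware of a better upper bound for the method, or of a lower bound beyond the one that applies to all cutting-plane methods.

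Two ideas in our proofs come from earlier work. Arya et al. (2022, 2024), in their work on polytope approximation, observed that a cap of a body and the corresponding cap of its polar cannot both be small. Lemma 2 adapts this observation to a potential function. Also, den Hertog et al. (2024, Proposition 6) show that a packing polytope has a Minkowski center proportional to its vector of coordinate maxima. Lemma 5 extends their formula to the polytopes of our construction.

## 2. Minkowski centers and the cutting-plane method

### 2.1. Symmetry and centrality

For a body $\mathcal K\subset\mathbb R^n$ and $x\in\mathcal K$, let
$$\operatorname{sym}(x,\mathcal K)=\max\{\lambda\ge0:\ x+\lambda(x-y)\in\mathcal K\ \ \forall y\in\mathcal K\}.$$
A *Minkowski center* maximizes this quantity, and the maximum is denoted $\operatorname{sym}(\mathcal K)$. It is convenient to work with the *centrality*
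$$\sigma(x,\mathcal K)=\frac{\operatorname{sym}(x,\mathcal K)}{1+\operatorname{sym}(x,\mathcal K)},\qquad \sigma(\mathcal K)=\max_{x\in \mathcal K}\sigma(x,\mathcal K).$$
Classically, $1/(n+1)\le\sigma(\mathcal K)\le1/2$. The *Helly centers* of $\mathcal K$ are the points of centrality at least $1/(n+1)$. They include all Minkowski centers.

**Lemma 1.** *For $x\in\mathbb R^n$ and $\varepsilon\in[0,1)$, the following are equivalent:*

*(a) $x\in\mathcal K$ and $\sigma(x,\mathcal K)\ge\varepsilon$;*

*(b) $x-\varepsilon\mathcal K\subseteq(1-\varepsilon)\mathcal K$;*

*(c) $f(x)\ge(1-\varepsilon)\min_{\mathcal K}f+\varepsilon\max_{\mathcal K}f$ for every linear functional $f$.*

*Proof.* With $\lambda=\varepsilon/(1-\varepsilon)$, we have $x+\lambda(x-y)=(x-\varepsilon y)/(1-\varepsilon)$. Moreover, (b) writes $x$ as a convex combination of points of $\mathcal K$. Hence (a) and (b) are equivalent. Condition (c) expresses (b) through support functions. □

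By (c), $\sigma(\cdot,\mathcal K)$ is concave. By (b), for any two bodies,
$$\sigma((x,v),\mathcal K\times\mathcal D)=\min\{\sigma(x,\mathcal K),\sigma(v,\mathcal D)\}.\tag{1}$$

### 2.2. The algorithm and its complexity

Let $\mathcal C$ be a closed convex subset of a polytope $\mathcal P_0\subset\mathbb R^n$.

> **Cutting-plane method (CPM).** For $t=0,1,\dots$, query a point $x_t\in\mathcal P_t$. If $x_t\in\mathcal C$, stop. Otherwise, an oracle returns a closed halfspace $\mathcal H_t\supseteq\mathcal C$ whose interior does not contain $x_t$. Set $\mathcal P_{t+1}=\mathcal P_t\cap\mathcal H_t$.

When $x_t$ is always a Minkowski center of $\mathcal P_t$, we speak of MC-CPM. This is the algorithm of den Hertog et al. (2024, Algorithm 1), run until its first feasible query, except that we also allow cuts that pass through $x_t$. The instances behind Theorems 1 and 3 use only strictly violated cuts, so these lower bounds apply to their algorithm as stated. When $\mathcal C$ is defined within $\mathcal P_0$ by a list of inequalities, the *first-violated oracle* returns the first inequality of the list that $x_t$ violates.

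Let $N^\star(n,r)$ be the largest number of cuts that MC-CPM can make in dimension $n$ when $\mathcal C$ contains a translate of $r\mathcal P_0$. The maximum is over instances, oracles and choices of centers.

**Theorem 1.** *For all sufficiently large $n$ and all $r\in(0,1/2]$,*
$$\left(\frac{c\sqrt n}{\log n}\right)^{n}\log\frac1r\ \le\ N^\star(n,r)\ \le\ \left(c'\sqrt n\right)^{n}\log\frac1r .$$
*The lower bound is achieved by one instance and one oracle, simultaneously for all choices of Minkowski centers.*

## 3. Convergence guarantee

For a body $\mathcal K\subset\mathbb R^n$, define
$$V^\circ(\mathcal K)=\min_{z\in\operatorname{int}\mathcal K}\operatorname{vol}((\mathcal K-z)^\circ),\qquad \Phi(\mathcal K)=\frac{\operatorname{vol}(\mathcal K)}{V^\circ(\mathcal K)}.$$
The minimizer $z$ is the Santaló point of $\mathcal K$. The potential $\Phi$ is translation-invariant and nondecreasing under inclusion, and $\Phi(r\mathcal K)=r^{2n}\Phi(\mathcal K)$. We use the inequalities
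$$(c_0/n)^n\ \le\ \operatorname{vol}(\mathcal K)\,V^\circ(\mathcal K)\ \le\ \operatorname{vol}(\mathcal B^n)^2,\tag{2}$$
valid for all bodies. The upper bound is due to Santaló (1949). The lower bound is due to Bourgain and Milman (1987); the non-symmetric case follows from the symmetric one by the difference-body inequality of Rogers and Shephard (1957).

**Lemma 2.** *Let $n\ge2$, $\sigma(x,\mathcal K)\ge\varepsilon>0$, $a\ne0$, and $\mathcal K'=\{y\in\mathcal K: a^\top y\le a^\top x\}$. Then*
$$\Phi(\mathcal K)\ge\left(1+(c_1\varepsilon)^{(n+1)/2}\right)\Phi(\mathcal K').$$

*Proof.* The ratio $\Phi(\mathcal K)/\Phi(\mathcal K')$ is affine-invariant. Put the origin at the Santaló point of $\mathcal K'$, and let $p$ maximize $a^\top y$ over $\mathcal K$. Choose linear coordinates $(u,s)\in\mathbb R^{n-1}\times\mathbb R$ with $s=a^\top y/a^\top p$ and $p=(0,1)$. Then $\mathcal K'=\mathcal K\cap\{s\le b\}$ for some $b>0$. Lemma 1(c), applied to $-s$, gives $b\le1-\varepsilon$.

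The section $\mathcal F=\{u:(u,b)\in\mathcal K\}$ contains $0$ in its interior. The cone with base $\mathcal F\times\{b\}$ and apex $p$ lies in $\mathcal K$, so
$$\operatorname{vol}(\mathcal K\setminus\mathcal K')\ge(1-b)\operatorname{vol}(\mathcal F)/n .$$

Next, let $(u,s)\in\mathcal K'$. The segment from this point to $p$ crosses level $b$ at $(1-b)u/(1-s)\in\mathcal F$. Therefore $(1-b)g^\top u+s\le1$ for all $g\in\mathcal F^\circ$. It follows that $\mathcal K'^\circ$ contains $(1-b)\mathcal F^\circ\times\{1\}$. It also contains $(0,1/b)$, and hence the cone with this base and this apex. On the other hand, $p\in\mathcal K$ forces the last coordinate to be at most $1$ on $\mathcal K^\circ$. Thus
$$\operatorname{vol}(\mathcal K'^\circ\setminus\mathcal K^\circ)\ge(1-b)^{n-1}(1/b-1)\operatorname{vol}(\mathcal F^\circ)/n\ge(1-b)^n\operatorname{vol}(\mathcal F^\circ)/n .$$

Set $\alpha=\operatorname{vol}(\mathcal K\setminus\mathcal K')/\operatorname{vol}(\mathcal K')$ and $\beta=\operatorname{vol}(\mathcal K'^\circ\setminus\mathcal K^\circ)/\operatorname{vol}(\mathcal K'^\circ)$. Apply the lower bound in (2) to $\mathcal F$ and the upper bound to $\mathcal K'$. This gives
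$$\alpha\beta\ \ge\ \frac{\varepsilon^{n+1}\,(c_0/(n-1))^{n-1}}{n^2\,(2\pi\mathrm e/n)^n}\ \ge\ (c_1\varepsilon)^{n+1}$$
for a suitable $c_1\le1$. Finally, $V^\circ(\mathcal K)\le\operatorname{vol}(\mathcal K^\circ)=(1-\beta)V^\circ(\mathcal K')$, so
$$\frac{\Phi(\mathcal K)}{\Phi(\mathcal K')}\ge\frac{1+\alpha}{1-\beta}\ge1+\alpha+\beta\ge1+\sqrt{\alpha\beta}.\qquad\square$$

**Theorem 2.** *Let $n\ge2$, and assume that $\mathcal C$ contains a translate of $r\mathcal P_0$. If all queries satisfy $\sigma(x_t,\mathcal P_t)\ge\varepsilon>0$, then CPM makes at most $(c_2/\varepsilon)^{(n+1)/2}\log(1/r)$ cuts.*

*Proof.* Every cut removes at least as much as the parallel cut through $x_t$. By Lemma 2, it decreases $\log\Phi$ by at least $\frac12(c_1\varepsilon)^{(n+1)/2}$. Since $\Phi(\mathcal P_t)\ge r^{2n}\Phi(\mathcal P_0)$, the total decrease is at most $2n\log(1/r)$. The factor $4n$ is absorbed into $c_2$. □

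Taking $\varepsilon=1/(n+1)$ proves the upper bound in Theorem 1, for arbitrary Helly centers.

*Remark 1.* Suppose that we minimize a linear objective over $\mathcal C$, adding an objective cut at each feasible query. Let $x^\star$ be optimal and $\delta\in(0,1)$. The points of $x^\star+\delta(\mathcal C-x^\star)$ are optimal up to $\delta$ times the range of the objective on $\mathcal C$. This set survives all cuts until a feasible point of that quality is queried. Hence MC-CPM finds such a point after at most $(c'\sqrt n)^n\log(1/(\delta r))$ cuts.

## 4. A matching lower bound

The following proposition provides our basic instance. The parameter $\nu$ selects between strictly violated cuts ($\nu=1$) and cuts through the center ($\nu=0$).

**Proposition 1.** *Let $n$ be sufficiently large and $\nu\in\{0,1\}$. There exist a polytope $\mathcal Q_0\subset\mathbb R^n$ that contains $0$ and has at most $6n$ facets, an integer $N\ge(c_3\sqrt n/\log n)^n$, and linear functionals $a_0,\dots,a_{N-1}$ with the following properties. Write $\mathcal Q_t=\{x\in\mathcal Q_0:a_s(x)\le1\ \forall s<t\}$.*

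*(a) We have $0\le a_t\le2$ on $\mathcal Q_0$ for all $t$. In particular, $\mathcal Q_0/2\subseteq\mathcal Q_N$.*

*(b) If $\nu=1$, $t<N$ and $\sigma(x,\mathcal Q_t)\ge\sigma(\mathcal Q_t)-n^{-n}$, then $a_t(x)>1$ and $a_s(x)<1$ for all $s\neq t$.*

*(c) If $\nu=0$, $t<N$ and $x$ is a Minkowski center of $\mathcal Q_t$, then $a_t(x)=1$ and $a_s(x)<1$ for all $s\ne t$.*

Take $\nu=1$, $\mathcal P_0=\mathcal Q_0$ and $\mathcal C=\mathcal Q_N$. Then every oracle that returns a violated inequality from this description makes MC-CPM add all $N$ inequalities, one at a time. The centroid method solves the same instance with $O(n)$ cuts.

The idea of the construction is as follows. Our polytopes have their Minkowski center on the ray through the vector of coordinate maxima. They are also extremely thin around a subspace of dimension $o(n)$. A tiny change in the coordinate maxima therefore moves the center across the full width of the thin directions. Each cut removes the current center and also shaves a few distant vertices, by amounts that dictate where the next center appears. In this way we lead the center through a large set of well-separated points.

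### 4.1. A long sequence of separated points

Let $m\ge9$ satisfy $m\equiv3\pmod 6$, and let $k\ge2400$ be even. We work in $\mathbb R^{k\times m}$, with rows indexed by $[k]$ and columns by $\{0,\dots,m-1\}$, read modulo $m$. Let $\mathcal S\subset\mathbb R^m$ be spanned by $e$, $(\cos(2\pi j/m))_j$ and $(\sin(2\pi j/m))_j$. The orthogonal projection onto $\mathcal S^\perp$ is
$$\Pi_{jl}=\mathbf 1\{j=l\}-\frac{1+2\cos(2\pi(j-l)/m)}{m}.$$
Its rows have $\ell_1$-norm at most $4$. Set
$$\rho^2=2400\,m,\qquad q=\left\lceil\left(\frac{k-2}{2\pi\mathrm e\rho^2}\right)^{(k-2)/2}\right\rceil,\qquad T=m\,q^{m-3}.$$

We overwrite the columns of a matrix cyclically. At time $t$, a vector $\xi_t\in\mathbb R^k$ is written into column $t\bmod m$. For $m\le t<T$, let $\Xi_t$ be the matrix just before time $t$. Its column $j$ is $\xi_s$, where $s<t$ is the last time with $s\equiv j$.

**Lemma 3.** *There exist $\xi_0,\dots,\xi_{T-1}\in[0,T]^k$ and linear functionals $\varphi_m,\dots,\varphi_{T-1}$ such that, for $m\le s,t<T$:*

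*(a) $\xi_t\ge\xi_{t-m}$ entrywise, and $\|\Xi_t\Pi\|_\infty\le4$;*

*(b) $|\varphi_t(X)|\le\frac k{20}\|X\Pi\|_\infty$ for all $X$;*

*(c) $\varphi_t(\Xi_t)\ge3$, and $\varphi_t(\Xi_s)\le\varphi_t(\Xi_t)-3$ if $s\ne t$.*

The proof, given in Appendix A.1, encodes a base-$q$ counter in the columns.

### 4.2. The polytopes

Define
$$W=1+\frac1{\cos(\pi/m)},\qquad \theta=\frac1{100km^2},\qquad\eta=\frac\theta T,$$
and
$$w_{tg}=W-\eta\,\xi_{t,g},\qquad Y_t=WE-\eta\,\Xi_t .$$
The numbers $w_{tg}$ and the entries of $Y_t$ lie in $[W-\theta,W]\subset[2,2.07]$.

Let $\mu_g(X)$ be the mean of row $g$ of $X$, and let $\mu=\sum_g\mu_g$. Let $\tau(X)$ be the smaller of $\sum_{g\le k/2}\mu_g(X)$ and $\sum_{g>k/2}\mu_g(X)$. Our polytopes lie in the polyhedral cone
$$\mathcal T=\left\{X\ge0:\ \|X\Pi\|_\infty\le\frac{5\eta}k\,\tau(X)\right\},$$
which is defined by $5km$ linear inequalities.

Put $\Delta_{gj}(X)=W\mu_g(X)-X_{gj}$ and $h=(m-1)/2$. Every $y\in\mathcal S$ satisfies
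$$W\,\frac{e^\top y}{m}-y_j=\frac{y_{j+h}+y_{j-h}}{2\cos(\pi/m)},$$
as one checks on the constant, cosine and sine vectors centered at $j$. Applying this identity to row $g$ of $X-X\Pi$ gives
$$\Delta_{gj}(X)\ge-W\|X\Pi\|_\infty\qquad\text{for all }X\ge0.\tag{3}$$

For $0\le t<T$ and $j=t\bmod m$, the cut at time $t$ is $a_t(X)\le1$, where
$$a_t(X)=\sum_{g\in[k]}\left[\frac W{w_{tg}}\,\mu_g(X)-\kappa_t\,\Delta_{gj}(X)\right]-\frac{\varphi_t(X)}\eta .\tag{4}$$
For $t<m$, we take $\varphi_t=0$ and $\kappa_t=1/10$. For $t\ge m$, we choose $\kappa_t$ so that
$$a_t(Y_t)=\mu(Y_t)+1+\nu.\tag{5}$$

**Lemma 4.** *Let $0\le t<T$ and $j=t\bmod m$.*

*(a) The number $\kappa_t$ is well defined and lies in $[1/(3k),1/10]$.*

*(b) $a_t(Y_s)\le\mu(Y_s)$ for all $m\le s<T$ with $s\ne t$.*

*(c) $0\le X_{gj}/w_{tg}\le a_t(X)\le2\mu(X)$ for all $X\in\mathcal T$ and $g\in[k]$.*

*Proof.* Since $E\Pi=0$, Lemma 3(b) gives $\varphi_t(E)=0$. Hence
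$$a_t(Y_s)-\mu(Y_s)=\alpha_{ts}-\kappa_t\beta_{ts}+\varphi_t(\Xi_s),$$
where
$$\alpha_{ts}=\sum_g\left(\frac W{w_{tg}}-1\right)\mu_g(Y_s),\qquad\beta_{ts}=\sum_g\Delta_{gj}(Y_s).$$
Because the entries of $Y_s$ lie in $[W-\theta,W]$, we have $\alpha_{ts}\in[0,2k\theta]$. For the same reason, all $\beta_{ts}$ lie in a common subinterval of $[2k,3k]$ of length at most $4k\theta$.

(a) For $t\ge m$, equation (5) reads $\kappa_t=(\varphi_t(\Xi_t)+\alpha_{tt}-1-\nu)/\beta_{tt}$. By Lemma 3, $\varphi_t(\Xi_t)\in[3,k/5]$. So the numerator lies in $[1,k/5]$.

(b) For $t\ge m$, comparison with (5) and Lemma 3(c) give
$$a_t(Y_s)-\mu(Y_s)\le(1+\nu)-3+3k\theta<0.$$
For $t<m$, the difference is at most $2k\theta-k/5<0$.

(c) Let $X\in\mathcal T$. Then $|\varphi_t(X)|/\eta\le\tau(X)/4$ and $\|X\Pi\|_\infty\le\tau(X)/8$. By (3), the bracket of row $g$ in (4) satisfies
$$\frac{X_{gj}}{w_{tg}}+\left(\frac1{w_{tg}}-\kappa_t\right)\Delta_{gj}(X)\ \ge\ \frac{X_{gj}}{w_{tg}}-2\|X\Pi\|_\infty\ \ge\ \frac{X_{gj}}{w_{tg}}-\frac{\tau(X)}4 .$$
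The bracket of any other row $g'$ is at least $(1-\kappa_tW)\mu_{g'}(X)\ge\mu_{g'}(X)/2$. These other rows include one of the two halves in the definition of $\tau$, so they contribute at least $\tau(X)/2$. This proves the lower bound. For the upper bound, (3) gives
$$a_t(X)\le(1+\theta)\mu(X)+2\eta\,\tau(X)+\tau(X)/4\le2\mu(X).\qquad\square$$

### 4.3. Locating the Minkowski centers

For $m\le t<T$, define
$$\mathcal G_t=\{X\in\mathcal T:\ \mu(X)\le1,\ a_s(X)\le1\ \ \forall s<t\},\qquad \varepsilon_t=\frac1{1+\mu(Y_t)},\qquad X_t=\varepsilon_tY_t .$$
The polytope $\mathcal G_t$ contains $0$ and has $E/(4k)$ in its interior. Also, $\varepsilon_t\in[1/(3k),1/(2k)]$.

**Lemma 5.** *We have $\sigma(X_t,\mathcal G_t)\ge\varepsilon_t$. Conversely, if $0\le\delta\le\varepsilon_t$ and $\sigma(X,\mathcal G_t)\ge\varepsilon_t-\delta$, then $\|X-X_t\|_\infty\le3km\delta$. In particular, $X_t$ is the unique Minkowski center of $\mathcal G_t$.*

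*Proof.* We first show that $Y_t$ is the matrix of coordinate maxima of $\mathcal G_t$. Fix $(g,j)$, and let $s<t$ be the last time with $s\equiv j$, so that $(Y_t)_{gj}=w_{sg}$. By Lemma 4(c), $X_{gj}\le w_{sg}$ on $\mathcal G_t$.

To see that this bound is attained, let $V$ be zero outside row $g$, and let
$$V_{gl}=1+\frac{\cos(2\pi(l-j)/m)}{\cos(\pi/m)} .$$
Since $m$ is odd, $V\ge0$. Moreover $V\Pi=0$, so $V\in\mathcal T$. We have $\mu(V)=1$, $V_{gj}=W$ and $\Delta_{gj}(V)=0$. For $l\ne j$, we have $\Delta_{gl}(V)\ge1-\cos(2\pi/m)\ge8/m^2$. Now consider a time $s'<t$.

- If $s'\equiv j$, then $a_{s'}(V)=W/w_{s'g}\le W/w_{sg}$, by Lemma 3(a).
- If $s'\not\equiv j$, then $a_{s'}(V)\le1+\theta-8/(3km^2)\le1$, by Lemma 4(a).

Hence $(w_{sg}/W)V\in\mathcal G_t$, and the entry $(g,j)$ of this point equals $w_{sg}$.

Next, let $X\in\mathcal G_t$. We have just seen that $Y_t-X\ge0$. Furthermore, $\tau(Y_t-X)\ge k-1$ and
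$$\|(Y_t-X)\Pi\|_\infty\le4\eta+\frac{5\eta}{2k}\le\frac{5\eta}k(k-1).$$
Thus $Y_t-X\in\mathcal T$. Also $\mu(Y_t-X)\le\mu(Y_t)$, and Lemma 4(b,c) gives $a_s(Y_t-X)\le\mu(Y_t)$ for all $s<t$. Therefore $(Y_t-X)/\mu(Y_t)\in\mathcal G_t$. Equivalently, $X_t-\varepsilon_tX\in(1-\varepsilon_t)\mathcal G_t$. Lemma 1(b) now gives $\sigma(X_t,\mathcal G_t)\ge\varepsilon_t$.

Finally, suppose that $\sigma(X,\mathcal G_t)\ge\varepsilon':=\varepsilon_t-\delta$. Apply Lemma 1(c) to each coordinate and to $-\mu$. We obtain $X\ge\varepsilon'Y_t$ and $\mu(X)\le1-\varepsilon'$. The nonnegative matrix $Z=X-\varepsilon'Y_t$ therefore satisfies $\mu(Z)\le\delta/\varepsilon_t\le3k\delta$, so its entries are at most $3km\delta$. Since $X-X_t=Z-\delta Y_t$, the claim follows. □

*Proof of Proposition 1.* Let $m$ be the smallest integer with $m\ge\log n$ and $m\equiv3\pmod6$. Let $k$ be the largest even integer with $km\le n$. For large $n$, the assumptions of Section 4.1 hold and $q\ge2$. The integer $N=T-m$ satisfies
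$$\log N\ \ge\ \frac{(k-2)(m-3)}2\,\log\frac{k-2}{2\pi\mathrm e\rho^2}\ \ge\ \frac n2\bigl(\log n-2\log\log n-O(1)\bigr),$$
because $(k-2)(m-3)=n-O(n/\log n)$.

Set $\mathcal Q_0=\mathcal G_m\times[0,1]^{n-km}$, which has at most $5km+m+1+2(n-km)\le6n$ facets. We use the functionals $a_m,\dots,a_{T-1}$, renumbered from $0$ in the statement. Part (a) follows from Lemma 4(c). By (1), it suffices to prove (b) and (c) for the polytopes $\mathcal G_t$.

By (5) and Lemma 4(b),
$$a_t(X_t)=1+\nu\varepsilon_t,\qquad a_s(X_t)\le1-\varepsilon_t\quad(s\ne t).$$
Together with Lemma 5, this proves (c).

For (b), formula (4) and Lemma 3(b) give $|a_s(X)|\le(k/\eta)\|X\|_\infty$ for all $X$. Let $X$ have centrality within $n^{-n}$ of the optimum. Using Lemma 5 and $T\le n^{1+n/2}$, we get for large $n$
$$|a_s(X)-a_s(X_t)|\le300\,k^3m^3\,T\,n^{-n}<\frac1{3k}\le\varepsilon_t$$
for every $s$. This proves (b). □

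*Remark 2.* The case $\nu=0$ gives a lower bound for minimizing a piecewise linear function with the usual subgradient cuts. The function $f=\max_ta_t$ takes values in $[0,2]$ on $\mathcal Q_0$, and its minimum is $0$. At every Minkowski center of $\mathcal Q_t$, it is differentiable with value $1$, and the gradient cut is $a_t(x)\le1$. So the first $N$ queries all have value $1$.

### 4.4. Arbitrary initial polytopes and small targets

The instance of Proposition 1 is not tied to its initial polytope. An oracle can build a copy of it inside any polytope, and can do so repeatedly.

**Proposition 2.** *Let $n$ be sufficiently large, let $\mathcal P_0\subset\mathbb R^n$ be any polytope, and let $0<r\le n^{-c_4n}$. There is a list of inequalities defining a set $\mathcal C\subseteq\mathcal P_0$ that contains a translate of $r\mathcal P_0$ and has the following property. With the first-violated oracle, every run of MC-CPM makes at least $(c_5\sqrt n/\log n)^n\log(1/r)$ cuts.*

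The proof is deferred to Appendix A.2.

*Proof of Theorem 1.* The upper bound was proved in Section 3. For $r\le n^{-c_4n}$, the lower bound is Proposition 2. For $n^{-c_4n}<r\le1/2$, we use Proposition 1 with $\nu=1$. In this range $\log(1/r)\le c_4n\log n$, and this factor is absorbed by decreasing $c$. □

## 5. Approximate Minkowski centers

The construction of Section 4 relies on very asymmetric polytopes and on very accurate centers. One might hope that the method is efficient once either feature is removed. We now show that it remains exponential when both are removed.

We first observe that a few cuts cannot make a symmetric body very asymmetric.

**Lemma 6.** *Let $\mathcal K=-\mathcal K$ be a body. Let $\mathcal P$ be a body obtained by intersecting $\mathcal K$ with $j\ge1$ halfspaces that contain $0$. Then $\sigma(\mathcal P)\ge1/(j+2)$.*

*Proof.* Write the halfspaces as $\{h_i\le\beta_i\}$ with $h_i$ linear and $\beta_i\ge0$. Let $p_i$ minimize $h_i$ over $\mathcal P$. Put $\varepsilon=1/(j+2)$ and $x=\varepsilon\sum_ip_i$. For $y\in\mathcal P$, we have $x-\varepsilon y\in(j+1)\varepsilon\mathcal K=(1-\varepsilon)\mathcal K$. Since $h_i(p_i)\le h_i(y)$, we also have $h_i(x-\varepsilon y)\le(j-1)\varepsilon\beta_i\le(1-\varepsilon)\beta_i$. We conclude by Lemma 1(b). □

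**Theorem 3.** *Let $n\ge2$, $0<\varepsilon\le1/5$, $\gamma=\varepsilon^3/100$ and $N=\lfloor\exp(\gamma^2(n-1)/4)\rfloor$. There exist a box $\mathcal P_0\subset\mathbb R^n$ and a list of $3N$ inequalities, defining a set $\mathcal C\supseteq\gamma\mathcal P_0$, with the following properties. If all queries satisfy $\sigma(x_t,\mathcal P_t)\ge\varepsilon$, then the first-violated oracle returns all $3N$ inequalities in order. Moreover, $\operatorname{sym}(\mathcal P_t)\ge1/4$ for all $t$.*

*Proof.* By Hoeffding's inequality and a union bound, there are $g_1,\dots,g_N\in\{\pm1\}^{n-1}$ with $|g_s^\top g_t|\le\gamma(n-1)$ for $s\ne t$. Write $x=(x^0,x')\in\mathbb R\times\mathbb R^{n-1}$. Set $f_{-1}=0$, $f_0(x)=x^0$ and $v_0=(1,0)$. For $t\in[N]$, set
$$f_t(x)=\frac{g_t^\top x'}{n-1},\qquad v_t=(0,g_t).$$
Then $f_t(v_t)=1$, $|f_s(v_t)|\le\gamma$ for $s\ne t$, and $|f_t|\le1$ on $[-1,1]^n$. With $\Lambda=3/\varepsilon$, define
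$$\mathcal S_t=\{x\in[-1,1]^n:|f_s(x)|\le\gamma\ \ \forall s<t\},\qquad \mathcal A_t=\{x:\Lambda f_{t-1}(x)-f_t(x)\le(\Lambda+1)\gamma\}.$$
The initial polytope $\mathcal P_0=\mathcal S_0\cap\mathcal A_0$ is a box.

Round $t=0,\dots,N-1$ starts from $\mathcal S_t\cap\mathcal A_t$ and consists of three cuts: $\mathcal A_{t+1}$, then $f_t\le\gamma$, then $f_t\ge-\gamma$. Since $\mathcal S_{t+1}\subseteq\mathcal A_t$, the round ends with $\mathcal S_{t+1}\cap\mathcal A_{t+1}$. The final polytope $\mathcal C$ contains $\gamma[-1,1]^n\supseteq\gamma\mathcal P_0$. Every polytope along the way is a symmetric body cut by at most three halfspaces that contain $0$. By Lemma 6, its centrality is at least $1/5$, so its symmetry is at least $1/4$.

It remains to show that every point $x$ of centrality at least $\varepsilon$ violates the next cut. We apply Lemma 1(c) to $\pm f_t$. Note that throughout round $t$,
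$$f_t\ge-(2\Lambda+1)\gamma\ge-\varepsilon^2/10 .$$

*First cut.* The polytope contains $v_t$, so $f_t(x)\ge\varepsilon-\varepsilon^2/10$. Hence
$$\Lambda f_t(x)-f_{t+1}(x)\ge2-3\varepsilon/10>(\Lambda+1)\gamma .$$

*Second cut.* Let $y=v_{t+1}/2+v_t/(2\Lambda)$, which lies in $\mathcal S_t$. We have $f_t(y)\ge\varepsilon/6-\gamma/2\ge0$, so $y\in\mathcal A_t$. Also
$$\Lambda f_t(y)-f_{t+1}(y)\le\Lambda\gamma/2+\gamma/(2\Lambda),$$
so $y\in\mathcal A_{t+1}$. Thus $y$ lies in the current polytope, and
$$f_t(x)\ge\varepsilon(\varepsilon/6-\gamma/2)-\varepsilon^2/10>\gamma .$$

*Third cut.* Let $y=-\Lambda\gamma v_t$, which lies in $\mathcal S_t$ and satisfies $f_t(y)=-\Lambda\gamma\le\gamma$. Since $\Lambda^2\gamma\le1$,
$$\Lambda f_{t-1}(y)-f_t(y)\le\Lambda^2\gamma^2+\Lambda\gamma\le(\Lambda+1)\gamma,\qquad \Lambda f_t(y)-f_{t+1}(y)\le-\Lambda^2\gamma+\Lambda\gamma^2\le0 .$$
Thus $y$ lies in the current polytope, on which $f_t\le\gamma$. It follows that $f_t(x)\le\gamma-\varepsilon\Lambda\gamma=-2\gamma<-\gamma$. □

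**Corollary 1.** *Let $A\ge1$, and consider any query rule that guarantees $\operatorname{sym}(x_t,\mathcal P_t)\ge\operatorname{sym}(\mathcal P_t)/A$. There are an instance and an oracle, with $\mathcal P_0$ a box and $r=\Omega(A^{-3})$, on which the rule makes $\exp(\Omega(n/A^6))$ cuts.*

*Proof.* Apply Theorem 3 with $\varepsilon=1/(5A)$. By induction on $t$, every query has symmetry at least $1/(4A)$, and hence centrality at least $1/(4A+1)\ge\varepsilon$. □

The lower bound remains superpolynomial for $A=n^{1/7}$. For fixed $\varepsilon$, Theorem 2 shows that the exponential order in Theorem 3 cannot be improved.

Theorem 3 also separates Minkowski centers from analytic centers. Rescale $\mathcal P_0$ to the unit cube, so that $\mathcal C$ contains a ball of radius $\gamma/2$. Run the analytic center method with the same oracle, translating each cut to pass through the query point. For fixed $\varepsilon$, the bound of Goffin et al. (1996) shows that this method stops after $O(n^2)$ iterations, up to logarithmic factors.

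## 6. Conclusion

The cutting-plane method based on Minkowski centers converges linearly, but in the worst case it needs $n^{(1/2+o(1))n}$ iterations for each constant-factor reduction in the size of the target. In this sense, maximizing symmetry is no better, to leading order in the exponent, than choosing an arbitrary Helly center. Constant-factor approximations remain exponential, even on polytopes whose symmetry stays above $1/4$. These results are compatible with good behavior on random instances of moderate dimension, but they show that symmetry alone cannot explain such behavior. Our bounds leave a gap of $(O(\log n))^n$, and they do not address variants that drop cuts.

## Appendix A: Omitted proofs

### A.1. Proof of Lemma 3

*Proof.* The balls of radius $\rho$ around a maximal $\rho$-separated subset of $[0,1]^{k-2}$ cover this cube. By comparing volumes, such a subset has at least $q$ points. We pick $q$ of them to represent the digits in base $q$.

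Call the columns $0$, $m/3$ and $2m/3$ *blank*, and the other $m-3$ columns *data columns*. For $t=im+j$ with $0\le j<m$, define $u_t\in[0,1]^{k-2}$ as follows. If column $j$ is blank, let $u_t=0$. If it is the $\ell$-th data column, let $u_t$ represent the $\ell$-th least significant digit of $i$. Set
$$\xi_t=\frac tm\,e+\left(0,\ u_t,\ \frac{\|u_t\|^2}{k-2}\right).$$
The second term lies in $[0,1]^k$. Hence $\xi_t\in[0,T]^k$ and $\xi_t\ge\xi_{t-m}$. Moreover, the entries of $\Xi_t-(t/m)E$ lie in $[-1,1]$. This proves (a).

Let $u^{t,j}$ be the digit stored in data column $j$ of $\Xi_t$. We claim that these digits and $t\bmod m$ together determine $t$. Write $t=im+j$ with $i\ge1$, and suppose that $\ell$ data columns precede column $j$. Then $\Xi_t$ stores the $\ell$ lowest digits of $i$ and the remaining digits of $i-1$. The $\ell$ lowest digits of $i$ determine those of $i-1$, so $i-1$ is determined.

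We now construct functionals that read the digits and $t\bmod m$, and that vanish on matrices whose rows lie in $\mathcal S$. For $g\ge2$ and a data column $j$, let
$$D_{gj}(X)=(X_{gj}-X_{1j})-\sum_{b\text{ blank}}\frac{1+2\cos(2\pi(j-b)/m)}3\,(X_{gb}-X_{1b}).$$
This functional vanishes when the rows of $X$ lie in $\mathcal S$, by trigonometric interpolation at three equally spaced points. We have $|D_{gj}(X)|\le8\|X\|_\infty$, and
$$\bigl(D_{gj}(\Xi_s)\bigr)_{g=2}^k=\left(u^{s,j},\ \frac{\|u^{s,j}\|^2}{k-2}\right).$$

Next, reading indices modulo $m$, let
$$\chi_t(X)=\sum_l\Pi_{tl}\,(X_{1,l-1}-X_{1,l}).$$
This functional also vanishes when the rows lie in $\mathcal S$, because $\mathcal S$ is invariant under cyclic shifts. It satisfies $|\chi_t(X)|\le8\|X\|_\infty$. For $X=\Xi_s$, the difference $X_{1,l-1}-X_{1,l}$ equals $\mathbf 1\{l\equiv s\}-1/m$. Hence $\chi_t(\Xi_s)=\Pi_{ts}$. This number is $1-3/m\ge2/3$ if $s\equiv t$, and it is at most $1/m$ otherwise. The gap between the two cases is at least $1/2$.

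Define $\varphi_t=3\psi_t/\rho^2$, where
$$\psi_t=2\rho^2\chi_t+\sum_{j\text{ data}}\left[2\sum_{g=2}^{k-1}u^{t,j}_{g-1}D_{gj}-(k-2)D_{kj}\right].$$
We have $\psi_t(X)=\psi_t(X\Pi)$ and $\rho^2\le km$. Therefore
$$|\psi_t(X)|\le8(2\rho^2+3km)\|X\Pi\|_\infty\le40km\|X\Pi\|_\infty,$$
which gives (b). Finally,
$$\psi_t(\Xi_s)=2\rho^2\Pi_{ts}+\sum_{j\text{ data}}\left(\|u^{t,j}\|^2-\|u^{t,j}-u^{s,j}\|^2\right).$$
For $s=t$, this is at least $\rho^2$. If $s\not\equiv t$, the first term drops by at least $\rho^2$ and the sum does not increase. If $s\equiv t$ but $s\ne t$, some digit differs, so the sum drops by at least $\rho^2$. This proves (c). □

### A.2. Proof of Proposition 2

We need a stability property of Minkowski centers.

**Lemma 7.** *Let $\mathcal K$ and $\mathcal L$ be bodies with $0\in\mathcal L$ and $(1-\delta)\mathcal L\subseteq\mathcal K\subseteq\mathcal L$, where $0\le\delta\le\sigma(\mathcal L)$. Every Minkowski center $x$ of $\mathcal K$ satisfies $\sigma(x,\mathcal L)\ge\sigma(\mathcal L)-2\delta$.*

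*Proof.* Let $f$ be a linear functional whose range on $\mathcal L$ has length $1$. Its range on $\mathcal K$ has length in $[1-\delta,1]$, and $0\le\min_{\mathcal K}f-\min_{\mathcal L}f\le\delta$. A Minkowski center $z$ of $\mathcal L$ therefore satisfies $f(z)-\min_{\mathcal K}f\ge\sigma(\mathcal L)-\delta$. By Lemma 1(c), $\sigma(\mathcal K)\ge\sigma(\mathcal L)-\delta$. It follows that
$$f(x)-\min_{\mathcal L}f\ge(1-\delta)\sigma(\mathcal K)\ge\sigma(\mathcal L)-2\delta .\qquad\square$$

*Proof of Proposition 2.* We construct a list of cuts, each violated by every Minkowski center of the polytope defined by the earlier ones. The first-violated oracle then returns the whole list in order. We take $\mathcal C$ to be the final polytope.

*The copy to be installed.* Apply Proposition 1 in dimension $n-1$ with $\nu=1$, and put $\delta=\frac12(n-1)^{-(n-1)}$. Let $z$ be a Minkowski center of $\mathcal Q_0$, and let $o=z/4$. By concavity, $\sigma(o,\mathcal Q_0)\ge1/(4n)$. Also,
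$$o+(\mathcal Q_0-o)/3=\mathcal Q_0/3+z/6\subseteq\mathcal Q_0/2\subseteq\mathcal Q_N .$$
Move the origin to $o$, and write $\mathcal Q$ for $\mathcal Q_0$. Then
$$\mathcal Q=\{x:b_i^\top x\le1\ \forall i\in[M]\},\quad M\le6n,\qquad-\mathcal Q\subseteq4n\mathcal Q,\qquad\mathcal Q/3\subseteq\mathcal Q_N .$$
Let $R=64n^4$. Call a polytope $\mathcal P\subset\mathbb R^n$ *prepared* if, in some affine coordinates $(x,v)\in\mathbb R^{n-1}\times\mathbb R$,
$$2\mathcal Q\times[0,1]\subseteq\mathcal P\subseteq R\mathcal Q\times[0,\infty).$$
We call $2\mathcal Q\times[0,1]$ its *core*.

*One cut prepares $\mathcal P_0$.* By the theorem of John (1948), we may assume that $\mathcal B^n\subseteq\mathcal P_0\subseteq n\mathcal B^n$. Let $p$ be a point of $\mathcal P_0$ of largest norm, and let $\alpha=1/(n+1)$. By Lemma 1(c), every Minkowski center violates the cut $p^\top y\ge(1-\alpha)\|p\|^2$. The polytope obtained after this cut contains half of the ball of radius $\alpha$ around $(1-\alpha)p$, and it lies within distance $2n$ of that point.

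Take $(1-\alpha)p$ as the origin, with orthonormal coordinates $(x,v)$ in which the cut reads $v\ge0$. John's theorem for the symmetric body $\mathcal Q\cap-\mathcal Q$, together with $\mathcal Q\subseteq4n(\mathcal Q\cap-\mathcal Q)$, lets us place a linear image of $\mathcal Q$ so that
$$\beta\mathcal B^{n-1}\subseteq\mathcal Q\subseteq(\alpha/4)\mathcal B^{n-1},\qquad\beta=\alpha/(16n^{3/2}).$$
Then $2\mathcal Q\times[0,\alpha/2]$ lies in the half-ball, and $2n/\beta\le R$. After rescaling $v$, the polytope is prepared. Its core contains a ball of radius $2\beta$, and hence a translate of $\mathcal P_0/R$.

*A round.* Start from a prepared polytope, and let $\Gamma=(n+1)(4nR+2)$. First add the cuts
$$b_i^\top x+\Gamma^iv\le1,\qquad i=1,\dots,M .$$
Before the $i$-th of them, the polytope lies in $\{v\ge0\}$ and contains $\{0\}\times[0,\Gamma^{1-i}]$. Every Minkowski center therefore has $v\ge\Gamma^{1-i}/(n+1)$. It also has $b_i^\top x\ge-4nR$, so the left-hand side of the cut is at least $2$.

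Next add the cut $v\le\omega:=\delta\,\Gamma^{-M}$. It is violated, since every Minkowski center now has $v\ge\Gamma^{-M}/(n+1)$. The resulting polytope lies between $(1-\delta)\mathcal Q\times[0,\omega]$ and $\mathcal Q\times[0,\omega]$.

Finally, add the $N$ cuts of Proposition 1 in the variable $x$. After $t$ of them, the polytope lies between $(1-\delta)\mathcal L$ and $\mathcal L$, where $\mathcal L=\mathcal Q_t\times[0,\omega]$. By Lemma 7 and (1), each of its Minkowski centers $(x,v)$ satisfies $\sigma(x,\mathcal Q_t)\ge\sigma(\mathcal Q_t)-2\delta$. By Proposition 1(b), it violates the next cut.

At the end of the round, the polytope lies between $(\mathcal Q/4)\times[0,\omega]$ and $\mathcal Q\times[0,\omega]$. After multiplying $x$ by $8$ and $v$ by $1/\omega$, it is prepared again. Since $\omega\le1/8$, the new core contains the old core scaled by $\omega$.

*Counting.* After $J$ rounds, the polytope contains a translate of $\omega^J\mathcal P_0/R$, and hence a translate of $\omega^{J+1}\mathcal P_0$. We have $\log(1/\omega)=O(n\log n)$, so we can choose $c_4$ with $\log(1/\omega)\le(c_4/3)\,n\log n$. For $r\le n^{-c_4n}$, take
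$$J=\left\lfloor\frac{\log(1/r)}{\log(1/\omega)}\right\rfloor-1\ \ge\ \frac{\log(1/r)}{c_4\,n\log n}.$$
Then $\mathcal C$ contains a translate of $r\mathcal P_0$, and the list contains at least $JN$ cuts. Since $N\ge(c_3\sqrt{n-1}/\log(n-1))^{n-1}$, the claimed bound follows for a suitable $c_5$. □
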